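# Sign patterns with a margin and sharp lower bounds for low-rank approximations in the Chebyshev norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrices and tensors depend polynomially on their parameters. We prove that a polynomial map of degree $d$ in $D$ variables produces at most $(d\min\{2/\gamma^2,\,250/\gamma\})^D$ sign vectors at the points where all its $N$ components have modulus between $\gamma$ and $1$. Unlike Warren's classical bound, this one does not depend on $N$, and for $\gamma\le 1/5$ it is optimal up to the constant in the base. Without the margin $\gamma$, we show that the part of the image inside the unit cube has an $\varepsilon$-net of size at most $(480\,d\log_2(8N)/\varepsilon)^D$ in the Chebyshev norm. Both results extend to arbitrary algebraic sets.

As an application, consider $n\times\dots\times n$ tensors of fixed order $k$ whose first unfolding has spectral norm at most one. For $\varepsilon\le1/12$, the canonical rank needed in the worst case for entrywise accuracy $\varepsilon$ has the exact order $\varepsilon^{-2}\ln(1+n^{k-1}\varepsilon^2)$. One step of alternating minimization from a random start attains this order. No polynomial format of bounded degree can lower the number of parameters by more than a constant factor.

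## 1. Introduction

Entrywise approximation can compress a matrix whose singular values do not decay at all. Udell and Townsend [2] showed that an $n\times n$ matrix with $\|A\|_2\le1$ lies within $\varepsilon$ of a matrix of rank

$$r\le\lceil 72\ln(2n+1)/\varepsilon^2\rceil \tag{1}$$

in the Chebyshev norm $\|\cdot\|_C$, which is the largest modulus of an entry. Morozov, Zheltkov and Osinsky [1] made such approximations computable at large scale by alternating minimization, and observed that (1) overestimates at least the constant. Their computations bound the best error from above, and their 2-way alternance is a necessary condition for optimality. Neither shows how far the compression can be pushed, by low rank or by a more elaborate representation.

We study this question for all polynomial representations at once. A *polynomial format* with $D$ parameters and degree $d\ge1$ is a map $P:\mathbb R^D\to\mathbb R^N$ whose components are polynomials of total degree at most $d$. For an array $A$ with $N$ entries, the approximation problem is

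$$\|A-P(t)\|_C\to\inf_{t\in\mathbb R^D}. \tag{2}$$

The problem of [1] is the case $P(U,V)=UV^T$. The canonical, Tucker and tensor train decompositions are polynomial formats. So are sums of Kronecker products and hierarchical matrices with a fixed block structure. We put no bound on the size of the parameters.

The usual source of lower bounds for (2) is Warren's theorem [3]: for $N\ge D$, at most

$$(4edN/D)^D \tag{3}$$

vectors of $\{-1,1\}^N$ have the form $\operatorname{sign}P(t)$. This allows each parameter to carry about $\log(N/D)$ bits, and for this reason (3) cannot detect the logarithm in (1).

We prove three results.

1. If only the points with $\gamma\le|P_j(t)|\le1$ for all $j$ are counted, then (3) can be replaced by $(d\min\{2/\gamma^2,250/\gamma\})^D$ (Theorem 2). In particular, a format approximates at most $(50d)^D$ arrays of zeros and ones with error $1/3$, however large the arrays are.
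2. The set $P(\mathbb R^D)\cap[-1,1]^N$ has an $\varepsilon$-net of size at most $(480\,d\log_2(8N)/\varepsilon)^D$ (Theorem 3). Here $\log N$ takes the place of the ratio $N/D$ in (3).
3. For every fixed tensor order we find the exact order of the rank in the analogue of (1), for $\varepsilon\le1/12$. The lower bound holds for every polynomial format of bounded degree, and one step of alternating minimization attains it up to a constant factor (Theorems 4 and 5).

Section 2 reviews earlier work, and Section 3 reduces counting to an interpolation problem. Sections 4 and 5 treat sign vectors and nets. Section 6 applies the results to low-rank approximation, and Section 7 closes with open questions. One technical proof is given in the Appendix.

## 2. Related work

Alternating minimization for arbitrary rank was introduced in [4] and accelerated in [1]. Finding the best approximation is NP-hard already for rank one [5]. Bounds of the type (1) appear in [2, 6]. They were refined and tested numerically in [7], and applied to function-generated matrices in [8]. For matrices, $\ln(2n+1)$ can be replaced by a multiple of $\ln(2+n\varepsilon^2)$. This follows from the Garnaev–Gluskin estimate for widths of the Euclidean ball [9], or from the bipartite Johnson–Lindenstrauss lemma of Alon and Klartag [10].

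Lower bounds of the same order are known for Euclidean dimension reduction [10, 11], where the matching upper bound is due to Jain [12]. These lower bounds count Gram matrices of vectors of bounded length. They do not apply to (2), since a bounded low-rank matrix need not have factors with bounded rows. For tensors the parameters may even diverge along a convergent sequence [13]. For unrestricted matrix factors, Alon's theorem on the identity matrix [14] gives rank at least $c\ln n/(\varepsilon^2\ln(1/\varepsilon))$ for small $\varepsilon\ge n^{-1/2}$. This is only of order $\varepsilon^{-2}$ when $\varepsilon$ is a negative power of $n$.

Counting by (3) is standard in the study of sign rank, following [15]. Covering numbers of algebraic sets are estimated in [16, 17]. Transferred to the Chebyshev norm, those estimates have a power of $N$ in the base. Two special cases of Theorem 2 are classical. For linear maps, a bound $(C/\gamma)^D$ follows by comparing volumes. For $\gamma=1$, the theorem counts the vertices of a cube that lie exactly on a variety, and follows from the Bézout inequality of Heintz and Schnorr [18]. Coarse versions of Bézout's theorem with dimension-dependent constants are proved in [19]. We know of no earlier bound that is independent of $N$ and exponential in $D$ for general nonlinear maps of fixed degree and $\gamma<1$.

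Our proofs use several known ideas. Counting points through interpolation of high order is the mechanism behind Seshadri constants [20, Section 5.1] and the method of multiplicities [21]. The location of the large Taylor coefficients of powers of a Blaschke factor is well understood [22]. The upper bound in Section 6.1 is a standard empirical process argument of the kind used in sparse recovery [23]. The new step is the construction of interpolating polynomials whose degree grows at a rate independent of $N$ (Lemma 4) or logarithmic in $N$ (Lemma 6).

## 3. Preliminaries

An *algebraic set* $Z\subset\mathbb C^N$ is the set of common zeros of a family of polynomials. We write $\dim Z$ for the largest dimension of its irreducible components and $\deg Z$ for the sum of their degrees. Let $I(Z)$ be the ideal of polynomials vanishing on $Z$, and let $\mathfrak m_x=I(\{x\})$. Denote by $h_Z(m)$ the dimension of the space of restrictions to $Z$ of polynomials of degree at most $m$.

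We use the standard asymptotics of the Hilbert and Hilbert–Samuel functions (see [24, Section 1.9 and Chapter 12]).

**Theorem 1.** *Let $Z\subset\mathbb C^N$ be irreducible of dimension $D$, and let $x\in Z$. There is an integer $\mu\ge1$ such that, as $m,\ell\to\infty$,*

$$h_Z(m)=\deg Z\,\frac{m^D}{D!}+o(m^D),\qquad \dim\frac{\mathbb C[z]}{I(Z)+\mathfrak m_x^{\ell+1}}=\mu\,\frac{\ell^D}{D!}+o(\ell^D).$$

The next lemma passes from formats to algebraic sets.

**Lemma 1.**

*(i) The image of a polynomial format with $D$ parameters and degree $d$ lies in an algebraic set $Z$ with $\dim Z\le D$ and $\deg Z\le d^D$.*

*(ii) Let a univariate polynomial $f$ of degree $b\ge1$ act on $\mathbb C^N$ entrywise. For an algebraic set $Z$, the set $f(Z)$ is algebraic, has the same dimension, and has degree at most $b^{\dim Z}\deg Z$.*

*Proof.* (i) The Zariski closure $Z$ of $P(\mathbb C^D)$ is irreducible. Its dimension $D'$ equals the generic rank of the Jacobian of $P$. Fix $D-D'$ variables so that the Jacobian in the remaining ones has rank $D'$ somewhere. The image of the restricted map is still Zariski dense in $Z$. Composition with this map gives $h_Z(m)\le\binom{dm+D'}{D'}$, so $\deg Z\le d^{D'}$.

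(ii) The entrywise map is finite. It therefore sends each irreducible component $Y$ of $Z$ onto an irreducible algebraic set of the same dimension. Moreover, $h_{f(Y)}(m)\le h_Y(bm)$. Apply Theorem 1 and sum over the components. ∎

Both counting theorems rest on the following notion.

**Definition 1.** A finite set $S\subset\mathbb C^N$ *admits interpolation at rate* $K\ge1$ if there is a constant $c$ with the following property. For all sufficiently large $\ell$, any Taylor polynomials of order $\ell$ prescribed at the points of $S$ are attained by one polynomial of degree at most $K\ell+c$.

The constant $c$ and the threshold for $\ell$ may depend on $S$ and $N$ in any way. This dependence disappears in the next lemma.

**Lemma 2.** *If $S$ admits interpolation at rate $K$, then $|S\cap Z|\le\deg Z\cdot K^{\dim Z}$ for every algebraic set $Z$.*

*Proof.* Since $K\ge1$, it suffices to treat an irreducible $Z$, say of dimension $D$. For large $\ell$, the polynomials of degree at most $K\ell+c$ map onto

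$$\bigoplus_{x\in S\cap Z}\mathbb C[z]\big/\big(I(Z)+\mathfrak m_x^{\ell+1}\big).$$

Polynomials vanishing on $Z$ map to zero, so the dimension of this sum is at most $h_Z(\lfloor K\ell+c\rfloor)$. Divide by $\ell^D/D!$, let $\ell\to\infty$, and use Theorem 1. ∎

It is enough to interpolate approximately. A *chart* at $x$ is a holomorphic map $\omega_x$ from the open unit polydisc of $\mathbb C^N$ to $\mathbb C^N$ with $\omega_x(0)=x$ and an invertible differential at $0$. For a multi-index $\alpha$ we put $|\alpha|=\sum_j\alpha_j$.

**Lemma 3.** *Fix a chart at every point of a finite set $S$, and constants $K\ge1$, $c>0$, $0<\theta<1$. Suppose that for all large $\ell$, all $x\in S$ and all $|\alpha|\le\ell$ there is a polynomial $f_{x,\alpha}$ of degree at most $K\ell+c$ with the following property. For $y\in S$ and $|\beta|\le\ell$, the coefficient of $\zeta^\beta$ in $f_{x,\alpha}(\omega_y(\zeta))$ differs from $\delta_{xy}\delta_{\alpha\beta}$ by at most $c\theta^\ell$. Then $S$ admits interpolation at rate $K$.*

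*Proof.* These coefficients form a square matrix of order $|S|\binom{\ell+N}{N}$, which grows polynomially in $\ell$. Its entries are exponentially close to those of the identity matrix. For large $\ell$ it is therefore strictly diagonally dominant, hence invertible. Prescribing a Taylor polynomial of order $\ell$ in a chart is equivalent to prescribing it in the original coordinates. ∎

We will use two consequences of Cauchy's inequalities. Let $g$ be holomorphic with $|g|\le B$ on the polydisc of radius $R$. Then its homogeneous part of degree $m$ is at most $B(\|w\|_C/R)^m$ in modulus at any point $w$. If $R=1$, each Taylor coefficient of $g$ is at most $B$ in modulus.

## 4. Sign vectors with a margin

**Definition 2.** Let $0<\gamma\le1$. A vector $x\in\mathbb R^N$ has *margin* $\gamma$ if $\gamma\le|x_j|\le1$ for all $j$. For $Z\subset\mathbb C^N$, we denote by $M(Z,\gamma)$ the number of distinct vectors $\operatorname{sign}x$, where $x\in Z\cap\mathbb R^N$ has margin $\gamma$.

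The following lemma is the main step. Its idea is that squaring the coordinates places all orthants over one polydisc. A Blaschke factor then moves each point to the center of the polydisc. This increases the degree by a factor that depends on the margin but not on the number of coordinates.

**Lemma 4.** *Let $S\subset\mathbb R^N$ consist of vectors with margin $\gamma$ and pairwise distinct sign vectors. Then $S$ admits interpolation at rate $2\lambda$ for every $\lambda>\gamma^{-2}$.*

*Proof.* Dilations do not change the rate. After multiplying $S$ by $\sqrt{2/(1+\gamma^2)}$, every $x\in S$ satisfies

$$|x_j^2-1|\le a,\qquad\text{where } a=\frac{1-\gamma^2}{1+\gamma^2}\ \text{ and }\ \frac{1+a}{1-a}=\gamma^{-2}.$$

Choose $\rho\in(a,1)$ so close to $1$ that $b=a/\rho$ satisfies $(1+b)/(1-b)<\lambda$. The function

$$\varphi(R)=\frac{R-b}{1-bR}$$

has $\varphi(1)=1$ and $\varphi'(1)=(1+b)/(1-b)$. We can therefore fix $R>1$ such that

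$$\rho R<1,\qquad bR<1,\qquad \theta:=\varphi(R)R^{-\lambda}<1. \tag{4}$$

*Charts.* We use the variables $w_j=(z_j^2-1)/\rho$. For $x\in S$ put $s_j=\operatorname{sign}x_j$ and $c_j=(x_j^2-1)/\rho$, so that $|c_j|\le b$. Define $z=\omega_x(\zeta)$ by

$$w_j=\frac{\zeta_j+c_j}{1+c_j\zeta_j},\qquad z_j=s_j\sqrt{1+\rho w_j},$$

with the principal square root. This is a chart at $x$. On its image, $|w_j|<1$ and $|z_j|<\sqrt2$.

*Holomorphic interpolants.* For $|\alpha|\le\ell$ put

$$F_{x,\alpha}(z)=\prod_{j=1}^N\frac12\left(1+\frac{s_jz_j}{\sqrt{1+\rho w_j}}\right)\left(\frac{w_j-c_j}{1-c_jw_j}\right)^{\alpha_j}.$$

On the image of $\omega_y$ we have $z_j/\sqrt{1+\rho w_j}=\operatorname{sign}y_j$. Since the sign vectors are distinct,

$$F_{x,\alpha}(\omega_y(\zeta))=\delta_{xy}\,\zeta^\alpha. \tag{5}$$

Expanding the product gives

$$F_{x,\alpha}(z)=\sum_{J\subset\{1,\dots,N\}}g_J(w)\prod_{j\in J}z_j,\qquad g_J(w)=2^{-N}\prod_{j\in J}\frac{s_j}{\sqrt{1+\rho w_j}}\;\prod_{j=1}^N\left(\frac{w_j-c_j}{1-c_jw_j}\right)^{\alpha_j}.$$

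*Truncation.* By (4), each $g_J$ is holomorphic on a neighborhood of the closed polydisc of radius $R$. For a scalar $w$ and real $c$ we have

$$\left|\frac{w-c}{1-cw}\right|^2=1+\frac{(|w|^2-1)(1-c^2)}{|1-cw|^2}.$$

Thus for $|c|\le b$ the maximum of $|(w-c)/(1-cw)|$ on $|w|\le R$ is $(R-|c|)/(1-|c|R)$. This quantity increases with $|c|$, so it is at most $\varphi(R)$. As $\varphi(R)>1$, we obtain

$$|g_J(w)|\le(1-\rho R)^{-N/2}\varphi(R)^\ell\qquad\text{for }\|w\|_C\le R.$$

Discard the homogeneous parts of $g_J$ of degree greater than $\lambda\ell$. On the unit polydisc this changes $g_J$ by at most

$$(1-\rho R)^{-N/2}\varphi(R)^\ell\sum_{m>\lambda\ell}R^{-m}\le\frac{(1-\rho R)^{-N/2}}{1-1/R}\,\theta^\ell.$$

Doing this for every $J$ turns $F_{x,\alpha}$ into a polynomial $f_{x,\alpha}(z)$ of degree at most $2\lambda\ell+N$. On the image of every chart, $|f_{x,\alpha}-F_{x,\alpha}|\le C\theta^\ell$, where $C$ does not depend on $\ell$ or $\alpha$. By (5) and Cauchy's inequalities, Lemma 3 applies. ∎

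To obtain the right dependence on a small margin, we first enlarge the margin by a polynomial.

**Lemma 5.** *For every odd $m\ge1$ there is an odd real polynomial $f_m$ of degree $2m-1$ such that*

$$\tfrac15\min\{1,mt\}\le f_m(t)\le1\qquad\text{for }0\le t\le1.$$

*Proof.* Let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$f_m(t)=\frac1{2m}\int_0^t\frac{T_m(u)^2}{u^2}\,du.$$

Since $m$ is odd, $f_m$ is an odd nondecreasing polynomial of degree $2m-1$, and $|T_m(u)|=|\sin(m\arcsin u)|$. On $[0,1]$ the integrand is at most $\min\{m^2,u^{-2}\}$, which gives $f_m(1)\le1$. For $0\le u\le1/m$ we have $m\arcsin u\le\pi/2$, hence $|T_m(u)|\ge2mu/\pi$. Therefore $f_m(t)\ge(2/\pi^2)\min\{1,mt\}$, and $2/\pi^2>1/5$. ∎

We can now prove the main theorem.

**Theorem 2.** *For every algebraic set $Z\subset\mathbb C^N$ and every $0<\gamma\le1$,*

$$M(Z,\gamma)\le\deg Z\cdot\min\left\{\frac2{\gamma^2},\frac{250}{\gamma}\right\}^{\dim Z}.$$

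*In particular, a polynomial format $P$ with $D$ parameters and degree $d$ satisfies*

$$M(P(\mathbb R^D),\gamma)\le\left(d\min\left\{\frac2{\gamma^2},\frac{250}{\gamma}\right\}\right)^{D}.$$

*Proof.* For each sign vector counted by $M(Z,\gamma)$, choose one point of $Z$ with margin $\gamma$ and these signs. Apply Lemmas 4 and 2 to the chosen points and let $\lambda\downarrow\gamma^{-2}$. This gives the bound with $2/\gamma^2$.

Now let $m$ be the least odd integer with $m\ge1/\gamma$. Then $2m-1\le5/\gamma$. Applied entrywise, $f_m$ turns a vector with margin $\gamma$ into a vector with margin $1/5$ and the same signs. The bound just proved and Lemma 1(ii) give

$$M(Z,\gamma)\le M(f_m(Z),1/5)\le\deg Z\cdot(5/\gamma)^{\dim Z}\cdot50^{\dim Z}.$$

The statement for formats follows from Lemma 1(i). ∎

For $\gamma=1$ the bound is attained by $Z=\mathbb C^N$. For small margins, only the constant can be improved.

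**Proposition 1.** *For all $D,d\ge1$ and $0<\gamma\le1/5$, some polynomial format with $D$ parameters and degree $d$ has $M(P(\mathbb R^D),\gamma)\ge(d/(40\gamma))^D$.*

*Proof.* Let $m$ be the largest odd integer with $2m-1\le d$, so that $m\ge d/4$. The multiples of $10\gamma/m$ in $[0,1]$ form a grid $\Gamma$ with at least $d/(40\gamma)$ points. Take as components of $P$ the constant $1$ and all polynomials $f_m(t_i-c)$, where $1\le i\le D$ and $c$ is a midpoint of two neighboring grid points. By Lemma 5, the vectors $P(t)$ with $t\in\Gamma^D$ have margin $\gamma$. Their sign vectors are distinct. ∎

Theorem 2 has the following direct meaning for problem (2).

**Corollary 1.** *For a polynomial format with $D$ parameters and degree $d$, at most $(50d)^D$ arrays $A\in\{0,1\}^N$ satisfy $\|A-P(t)\|_C\le1/3$ for some $t$.*

*Proof.* The vector with entries $\frac65\big(P_j(t)-\frac12\big)$ has margin $1/5$, and its signs determine $A$. ∎

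## 5. Nets in the Chebyshev norm

Points that are merely far from each other need not be separated by a gap in each coordinate. They still admit interpolation, at a rate logarithmic in $N$.

**Lemma 6.** *Let $0<\varepsilon\le1$, and let $S\subset[-1,1]^N$ satisfy $\|x-y\|_C\ge\varepsilon$ for all distinct $x,y\in S$. Then $S$ admits interpolation at rate $480\log_2(8N)/\varepsilon$.*

The proof follows the plan of Lemma 4 with more estimates, and is given in the Appendix.

**Theorem 3.** *Let $Z\subset\mathbb C^N$ be an algebraic set and $0<\varepsilon\le1$. Then $Z\cap[-1,1]^N$ has an $\varepsilon$-net in the Chebyshev norm of size at most*

$$\deg Z\cdot\left(\frac{480\log_2(8N)}{\varepsilon}\right)^{\dim Z}.$$

*For a polynomial format with $D$ parameters and degree $d$, the set $P(\mathbb R^D)\cap[-1,1]^N$ has an $\varepsilon$-net of size at most $(480\,d\log_2(8N)/\varepsilon)^D$.*

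*Proof.* A maximal subset with pairwise distances at least $\varepsilon$ is an $\varepsilon$-net. Its size is bounded by Lemmas 6 and 2, together with Lemma 1(i) in the case of a format. ∎

The points in Proposition 1 are $2\gamma$-separated. So, up to an absolute constant in the base, only the factor $\log_2(8N)$ in the bound for formats could be removed.

## 6. Low-rank approximation of matrices and tensors

Let $k,n\ge2$, and let $A$ be a real $n\times\dots\times n$ tensor of order $k$. Put $L=n^{k-1}$. We identify $A$ with its first unfolding, an $n\times L$ matrix whose rows $a^1,\dots,a^n$ are the slices of $A$. We write $\|A\|_2$ for the spectral norm of this matrix.

A tensor has canonical rank at most $r$ if its unfolding equals $UV^T$, where $U\in\mathbb R^{n\times r}$ and each column of $V\in\mathbb R^{L\times r}$ is a Kronecker product of $k-1$ vectors from $\mathbb R^n$. This is a polynomial format with $knr$ parameters and degree $k$. For $k=2$ it is the usual matrix factorization. Let $\operatorname{rank}_\varepsilon A$ be the least canonical rank of a tensor within $\varepsilon$ of $A$ in the Chebyshev norm, and put

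$$\Psi=\frac{\ln(1+L\varepsilon^2)}{\varepsilon^2}.$$

### 6.1. One step of alternating minimization

A step of alternating minimization fixes $V$ and finds each row of $U$ from the problem $\|a^i-Vu\|_\infty\to\min$. Linear programming duality gives

$$\min_u\|a-Vu\|_\infty=\max\{a^T\xi:\ V^T\xi=0,\ \|\xi\|_1\le1\}. \tag{6}$$

We do not assume that $V$ is Chebyshev in the sense of [1]. If the minimizer is not unique, any one may be taken.

**Theorem 4.** *Let $0<\varepsilon\le1$ and $r\ge400\cdot2^k\,\Psi$. Form the columns of $V$ as Kronecker products of vectors whose entries are independent uniform signs. With probability at least $1/2$,*

$$\min_U\|A-UV^T\|_C\le\varepsilon\max_i\|a^i\|_2\le\varepsilon\|A\|_2$$

*holds for all tensors $A$ simultaneously.*

*Proof.* Let $T=\{\xi\in\mathbb R^L:\|\xi\|_2=1,\ \|\xi\|_1\le1/\varepsilon\}$. If $T$ does not meet $\ker V^T$, then $\|\xi\|_2\le\varepsilon\|\xi\|_1$ on the kernel, and the claim follows from (6).

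Let $v_1,\dots,v_r$ be the columns of $V$. Khintchine's inequality with the constant $2^{-1/2}$ [25], applied to each of the $k-1$ factors in turn together with Minkowski's inequality, gives

$$\mathbb E|v_l^T\xi|\ge\kappa\|\xi\|_2,\qquad\kappa=2^{-(k-1)/2}.$$

So if $T$ meets the kernel, then

$$Y:=\sup_{\xi\in T}\Big|\sum_{l=1}^r\big(|v_l^T\xi|-\mathbb E|v_l^T\xi|\big)\Big|\ge\kappa r.$$

Symmetrization and contraction [26, Lemma 6.3 and Theorem 4.12] give $\mathbb EY\le4\,\mathbb E\sup_{\xi\in T}|y^T\xi|$. Here $y=\sum_l\eta_lv_l$, where the $\eta_l$ are new independent signs.

Each $y_j$ is a sum of $r$ independent signs. By Hoeffding's inequality, for $t\ge0$,

$$\mathbb E(|y_j|-t)_+^2\le\int_0^\infty4u\,e^{-(t^2+u^2)/(2r)}\,du=4r\,e^{-t^2/(2r)}.$$

For $\xi\in T$ we have $|y^T\xi|\le t/\varepsilon+\big(\sum_j(|y_j|-t)_+^2\big)^{1/2}$. Choose $t^2=2r\ln(1+L\varepsilon^2)$ and use $L/(1+L\varepsilon^2)\le\Psi$. This yields

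$$\mathbb EY\le4(\sqrt2+2)\sqrt{r\Psi}\le14\sqrt{r\Psi}.$$

By Markov's inequality, $\mathbb P(Y\ge\kappa r)\le14\kappa^{-1}\sqrt{\Psi/r}<1/2$. ∎

### 6.2. A lower bound for all formats

We need a theorem of Marcus, Spielman and Srivastava [27]. Suppose a matrix of zeros and ones has at most $\delta$ ones in every row and every column. Then its ones can be replaced by signs so that the spectral norm is at most $2\sqrt\delta$.

**Theorem 5.** *Let $0<\varepsilon\le1/12$. Suppose that every tensor with $\|A\|_2\le1$ lies within $\varepsilon$, in the Chebyshev norm, of a real point of an algebraic set $Z$. Then*

$$\ln\deg Z+\dim Z\cdot\ln100\ge\frac{n\Psi}{512}.$$

*In particular, a polynomial format of degree $d$ that approximates all these tensors with error at most $\varepsilon$ has at least $n\Psi/(512\ln(100d))$ parameters.*

*Proof.* Put

$$s=\min\left\{\left\lfloor\frac1{128\varepsilon^2}\right\rfloor,\left\lfloor\frac L2\right\rfloor\right\}\ge1,\qquad q=\left\lfloor\frac Ls\right\rfloor\ge\max\left\{2,\frac L{2s}\right\}.$$

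*A large family of supports.* Choose $s$ disjoint groups of $q$ columns, and split the rows into $\lceil n/q\rceil$ blocks of at most $q$ rows. For each block and each group, choose an injection from the block into the group. Put ones in the corresponding positions and zeros elsewhere.

A block of $b$ rows has

$$q(q-1)\cdots(q-b+1)\ge(q!)^{b/q}\ge q^{b/2}$$

injections into a group. We thus obtain at least $q^{ns/2}$ different matrices. Each has $s$ ones in every row. Since $n\le L$, each has at most $\lceil n/q\rceil\le2s$ ones in every column. By [27], each has a signing $B$ with

$$\|B\|_2\le2\sqrt{2s}\le\frac1{4\varepsilon}.$$

*Counting.* For every such $B$ there is a real $X\in Z$ with $\|4\varepsilon B-X\|_C\le\varepsilon$. Consider the polynomial

$$f(t)=\frac45\left(\Big(\frac t{4\varepsilon}\Big)^2-\frac5{16}\right).$$

The entries of $f(X)$ lie in $[1/5,1]$ on the support of $B$ and in $[-1/4,-1/5]$ outside it. Hence $f(X)$ has margin $1/5$, and its signs determine the support. Theorem 2 and Lemma 1(ii) give

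$$q^{ns/2}\le M(f(Z),1/5)\le\deg Z\cdot100^{\dim Z}.$$

It remains to check that $s\ln q\ge\Psi/256$. If $s=\lfloor L/2\rfloor$, this follows from $s\ge L/3$, $q\ge2$ and $\Psi\le L$. Otherwise $s\ge1/(256\varepsilon^2)$ and $q\ge\max\{2,64L\varepsilon^2\}\ge1+L\varepsilon^2$, which again suffices.

The statement for formats follows from Lemma 1(i). ∎

Combining the two theorems gives the exact order of the worst-case rank.

**Corollary 2.** *For all $k,n\ge2$ and $0<\varepsilon\le1/12$,*

$$\frac{\Psi}{512\,k\ln(100k)}\le\max_{\|A\|_2\le1}\operatorname{rank}_\varepsilon A\le\lceil400\cdot2^k\,\Psi\rceil,\qquad\Psi=\frac{\ln(1+n^{k-1}\varepsilon^2)}{\varepsilon^2}.$$

*Proof.* Apply Theorem 5 to the canonical format, with $D=knr$ and $d=k$. The upper bound is Theorem 4. ∎

For matrices with $n^{-0.49}\le\varepsilon\le1/12$, it follows that (1) overestimates only the constant. Theorem 5 adds that passing to any other polynomial format of bounded degree does not improve the order of the number of parameters.

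For $k\ge3$, the lower bound also covers ranks that no matrix unfolding can certify. For example, take $k=3$ and $\varepsilon=n^{-3/4}$. The worst-case rank has order $n^{3/2}\ln n$, while every unfolding has rank at most $n$. Using (3) in place of Theorem 2 gives only $n^{3/2}$.

### 6.3. Random sparse tensors

For a typical sparse tensor of fixed order, the approximate rank is proportional to the entropy of one slice.

**Corollary 3.** *Let $1\le s\le L/2$ and $H=\ln\binom Ls$. Choose the slices of $A$ independently and uniformly among the vectors of $\{0,1\}^L$ with exactly $s$ ones. With probability at least $1-e^{-nH/2}$,*

$$\frac{H}{2k\ln(50k)}\le\operatorname{rank}_{1/3}A\le\lceil3600\cdot2^kH\rceil.$$

*Proof.* There are $e^{nH}$ equally likely tensors. By Corollary 1, at most $(50k)^{knr}$ of them have $\operatorname{rank}_{1/3}A\le r$. This gives the lower bound.

For the upper bound, every slice has Euclidean norm $\sqrt s$. Apply Theorem 4 with $\varepsilon=1/(3\sqrt s)$, for which

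$$\Psi=9s\ln\big(1+L/(9s)\big)\le9s\ln(L/s)\le9H. \qquad ∎$$

The margin cannot be dispensed with here. For $k=2$, the sign pattern of $A-\frac12$ is always realized at rank at most $2s+1$, by evaluating a polynomial of degree $2s$ along each row. Approximation with error $1/3$ typically requires rank of order $s\ln(n/s)$.

## 7. Conclusion

At a fixed margin, a polynomial format of bounded degree carries a bounded number of bits per parameter, whatever the size of the array. Without a margin, we bound the number of bits per parameter at fixed accuracy by $\log_2\log_2(8N)+O(1)$ for arrays in the unit cube. The first fact determines the order of the worst-case canonical rank in the Chebyshev norm for tensors of fixed order under a spectral norm constraint. It also shows that one step of alternating minimization is optimal, up to a constant factor, among polynomial formats of bounded degree.

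We do not know whether the factor $\log_2(8N)$ in Theorem 3 is necessary. The correct dependence of the constants in Corollary 2 on the order $k$ is also open. Finally, our lower bounds come from counting, so they do not determine the approximate rank of a particular matrix such as the identity.

## Appendix. Proof of Lemma 6

Let $p$ be the least even integer with $p\ge\max\{2,\log_2N\}$. Then $2^{-p}\le1/N$ and $p+1\le\log_2(8N)$. Put

$$\tau=\frac1{2(p+1)},\qquad h=\frac{\varepsilon\tau}4\le\frac1{24}.$$

We work in the sets

$$\Pi=\{z\in\mathbb C^N:|\operatorname{Im}z_j|<h\text{ for all }j\},\qquad Q_y=\{z\in\mathbb C^N:\|z-y\|_C\le h/6\}\subset\Pi\quad(y\in S).$$

*Peak functions.* For $x\in S$ define

$$G_x(z)=\exp\Big(-\sum_{j=1}^N\big(4(z_j-x_j)/\varepsilon\big)^p\Big).$$

Let $z\in\Pi$ and write $4(z_j-x_j)/\varepsilon=u+iv$, so that $|v|<\tau$. There are two cases.

- If $|u|\ge p\tau$, the angle between $u+iv$ and the real axis is at most $1/p$. Since $p$ is even, $\operatorname{Re}(u+iv)^p\ge|u|^p\cos1\ge|u|^p/2$.
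- If $|u|<p\tau$, then $|u+iv|\le1/2$, and so $|u+iv|^p\le1/N$.

On $Q_x$ all coordinates fall in the second case. On $Q_y$ with $y\ne x$, some coordinate has $|u|\ge3$. Therefore

$$|G_x|\le e\ \text{ on }\Pi,\qquad|G_x|\ge e^{-1}\ \text{ on }Q_x,\qquad|G_x|\le e^{-7/2}\ \text{ on }Q_y\ \ (y\ne x). \tag{7}$$

*Charts.* The map $\chi_x$ with components

$$\chi_x(z)_j=8\tanh\frac{\pi(z_j-x_j)}{4h}$$

sends $\Pi$ biholomorphically onto the polydisc of radius $8$, and sends $x$ to $0$. Let $\omega_x$ be the restriction of its inverse to the unit polydisc. This is a chart at $x$. Its image lies in $Q_x$, because $(4/\pi)\operatorname{artanh}(1/8)<1/6$.

*Holomorphic interpolants.* For $|\alpha|\le\ell$, let $g$ be the Taylor polynomial of order $\ell$ at $0$ of the function $\zeta^\alpha G_x(\omega_x(\zeta))^{-\ell}$. By (7), this function is bounded by $e^\ell$ on the unit polydisc. Hence on the polydisc of radius $8$,

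$$|g|\le e^\ell\sum_{m=0}^{\ell}8^m\le2(8e)^\ell.$$

Put $F(z)=G_x(z)^\ell\,g(\chi_x(z))$. Then $F(\omega_x(\zeta))$ equals $\zeta^\alpha$ up to terms of degree greater than $\ell$. By (7),

$$|F|\le2(8e^2)^\ell\ \text{ on }\Pi,\qquad|F|\le2(8e^{-5/2})^\ell\ \text{ on }Q_y\ \ (y\ne x). \tag{8}$$

Note that $8e^{-5/2}<1$.

*Truncation.* Let $\sigma=h/3$, so that $2\sinh\sigma<h$. The periodic function $F(2\cos t_1,\dots,2\cos t_N)$ is holomorphic for $|\operatorname{Im}t_j|\le\sigma$. By (8) and a shift of the contour, its Fourier coefficient at $\nu\in\mathbb Z^N$ has modulus at most

$$2(8e^2)^\ell e^{-\sigma\|\nu\|_1}.$$

The function is even in each $t_j$. Its partial Fourier sum over $\|\nu\|_1\le20\ell/\sigma$ is therefore a polynomial $f_{x,\alpha}$ in the variables $z_j=2\cos t_j$. The degree of this polynomial is at most

$$\frac{20\ell}{\sigma}=\frac{480(p+1)}{\varepsilon}\,\ell\le\frac{480\log_2(8N)}{\varepsilon}\,\ell.$$

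The derivative of $\arccos(z/2)$ has modulus at most $1$ for $|z|\le1+h/6$. So every point of every $Q_y$ has the form $z_j=2\cos t_j$ with $|\operatorname{Im}t_j|\le h/6=\sigma/2$. At such points,

$$|F-f_{x,\alpha}|\le2(8e^2)^\ell\sum_{\|\nu\|_1>20\ell/\sigma}e^{-\sigma\|\nu\|_1/2}\le2(8e^{-3})^\ell\sum_{\nu\in\mathbb Z^N}e^{-\sigma\|\nu\|_1/4}.$$

The last sum is finite and does not depend on $\ell$. Together with (8) and Cauchy's inequalities, this verifies the hypothesis of Lemma 3 with $\theta=8e^{-5/2}$. ∎
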